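# OPTIMAL SOFT DETECTION OF QAM SIGNALS ON ARBITRARY MIMO CHANNELS IN THE LOW SNR REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semidefinite relaxation is known to approximate the maximum–likelihood value for quadrature amplitude modulation (QAM) on Rayleigh channels when the signal–to–noise ratio (SNR) is very low. We ask how large the SNR can be if the receiver must be optimal and the channel is arbitrary. Consider uniform $M$–QAM symbols with $n$ real coordinates, Gaussian noise, and any channel matrix, of any rank or condition number. Suppose that the SNR of the strongest channel mode is at most $cM/(\ln M+\ln\ln(n/\delta))$, where $c>0$ is an absolute constant. We prove that, with probability $1-\delta$ over the symbols and the noise, an iterated randomized rounding procedure samples the posterior to any accuracy in time polynomial in the channel size, $M$ and $\ln(1/\delta)$. On singular channels, the known log–concavity criterion stops at SNR $O(\sqrt M)$. For square or tall Rayleigh channels we remove the $\ln\ln$ term. Under the learning with errors assumption, the order $M/\ln M$ is optimal for sampling on arbitrary channels.

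***Index Terms***— MIMO Detection, Quadrature Amplitude Modulation (QAM), Posterior Sampling, Randomized Rounding, Performance Analysis

## 1. INTRODUCTION

An optimal receiver for a multiple–input multiple–output (MIMO) channel works with the posterior distribution of the transmitted vector. The marginals of this distribution, the a posteriori probabilities (APPs), determine the decisions of least symbol error probability and the soft inputs of a channel decoder. Computing them is intractable in the worst case. In communications, however, the symbols and the noise are random, and it is natural to ask when this randomness makes detection easy.

So [15] addressed this question for $M$–QAM on Rayleigh channels. He showed that semidefinite relaxation with randomized rounding approximates the optimal log–likelihood value within a constant factor. At a fixed antenna ratio, his result covers SNR of order $1/\ln M$. Other guarantees also rely on a Gaussian channel model. They include the diversity theorem for binary semidefinite relaxation [9], the large–system optimality of message passing in certain regimes [10], and efficient binary recovery at the maximum–likelihood threshold [13]. Sampling detectors perform well in simulations [17].

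Two approaches apply to a general channel. The first writes the posterior as a log–concave mixture of product measures. It is due to Bauerschmidt and Bodineau [1], and was developed for linear models by Montanari and Wu [12] and Bruna and Han [3]. It works for every received vector, and for binary symbols its spectral threshold is the NP–hardness threshold [7]. On a singular channel it requires the output density of the scalar channel to be log–concave, which restricts QAM to SNR $O(\sqrt M)$ (Remark 1). The second approach is lattice smoothing, as in [8]. It needs noise variance of order $\ln n$ relative to the squared symbol spacing, that is, SNR $O(M/\ln n)$.

We show that the tractable region for uniform QAM is much larger. Below, SNR refers to the strongest mode of the channel.

* **Every channel (Theorem 1).** Up to SNR $cM/(\ln M+\ln\ln(n/\delta))$, the posterior can be sampled efficiently in total variation, except for received vectors of total probability $\delta$. For example, if $M$ is of order $(\ln n)^2$ and $\delta=1/n$, the region grows from order $\sqrt M$ to order $M/\ln M$.
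* **Rayleigh channels (Theorem 2).** In the model of [15], including the square case, the same holds up to SNR of order $M/\ln M$, with failure probability $O(e^{-n/(16M)})$.
* **A converse (Theorem 3).** Under the learning with errors (LWE) assumption, no efficient sampler for arbitrary channels improves the order $M/\ln M$.

A scalar $M$–QAM link saturates at SNR of order $M$, so this region ends within a logarithmic factor of saturation. Hard decisions are still unreliable there, and the soft output is the quantity of interest. Our running times are polynomial in $M$ rather than in $\ln M$, and our constants are far from practical.

The proof uses the boundary of the constellation. After Gaussian smoothing, the QAM prior is curved near its edges and is flat, with a small ripple, in between. The ripple destroys log–concavity. We prove that, for a typical received vector, the coordinates that reach an edge under the posterior control *every* direction that the channel fails to observe. This supplies enough curvature to overcome the ripple.

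## 2. PRELIMINARIES

### 2.1. The Soft MIMO Detection Problem

Let $q\ge1$, $L=2^q$ and $M=L^2$. We use the real model

$$y=\bar H\bar x+v. \tag{1}$$

Here $\bar H\in\mathbb R^{m\times n}$ is known to the receiver, $\bar x$ is uniform on $\{\pm1,\pm3,\dots,\pm(L-1)\}^n$, and $v\sim N(0,I)$ is independent of $\bar x$. A complex $M$–QAM system takes this form after its real and imaginary parts are separated. Vector norms are Euclidean and matrix norms are spectral. The SNR of the strongest mode is

$$\mathrm{snr}=(M-1)\|\bar H\|^2/3 .$$

Our task is to sample from the law of $\bar x$ given $y$. We count arithmetic operations and scalar random draws, and ignore rounding errors.

Choose $\sigma>0$ with $\sigma\|\bar H\|\le1$, and put

$$H=\sigma\bar H,\quad x=\bar x/\sigma,\quad \ell=L/\sigma,\quad G=H^TH,\quad A=(I-G)^{1/2}.$$

Then $y=Hx+v$ and $G+A^2=I$. The entries of $x$ lie in an alphabet $\mathcal S\subset(-\ell,\ell)$ with spacing $2/\sigma$. We write $A_i$ for the $i$th column of $A$, and $\Pi_S$ for the projection onto the coordinates in $S$. The letters $c$ and $C$ denote positive absolute constants.

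### 2.2. Detection by Iterated Randomized Rounding

We use the auxiliary variable of [1, 12]. Let $v'\sim N(0,I)$ be independent of $(x,v)$, and define

$$w=Ax+v',\qquad r=H^Ty+Aw,\qquad \zeta=w-Ar. \tag{2}$$

Then $r=x+z$, where $z=H^Tv+Av'\sim N(0,I)$. Also, $\zeta=Gv'-AH^Tv$ is uncorrelated with $z$, because $A$ and $G$ commute. Hence *$\zeta$ is independent of $r$, and the $r_i$ are i.i.d.* Their density is

$$p(u)=e^{-U(u)}=\frac1L\sum_{s\in\mathcal S}\varphi(u-s),$$

where $\varphi$ is the standard Gaussian density. Observe that

$$\|y-Hx\|^2+\|w-Ax\|^2=\|y\|^2+\|w\|^2-\|r\|^2+\|r-x\|^2 .$$

Thus, given $(y,w)$, the $x_i$ are independent, with probabilities proportional to $\varphi(r_i-s)$. Given $y$ alone, $w$ has density proportional to $e^{-F}$, where

$$F(w)=\tfrac12(\|w\|^2-\|r\|^2)+\sum_iU(r_i),\qquad \nabla^2F=G+A\,\mathrm{diag}(U''(r_i))\,A. \tag{3}$$

The detector is the corresponding two–block Gibbs sampler.

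**Iterated Randomized Rounding Procedure**

1. Set $w=0$.
2. Compute $r=H^Ty+Aw$. Independently for each $i$, set $x_i=s\in\mathcal S$ with probability proportional to $\varphi(r_i-s)$.
3. Draw $w\sim N(Ax,I)$ and return to Step 2.

The successive vectors $x$ form a Markov chain that is reversible with respect to the posterior and has nonnegative eigenvalues. Let $\mathrm{gap}(y)$ denote its spectral gap.

The posterior is obtained from the law of the first iterate by reweighting with $e^{\|Ax\|^2/2}\in[1,e^{n\ell^2/2}]$. Therefore, after $j$ further iterations, the total variation error is at most

$$\exp\big(n\ell^2/4-j\cdot\mathrm{gap}(y)\big). \tag{4}$$

Each iteration costs $O(n^2+nL)$ operations. It remains to bound the gap.

## 3. ANALYSIS OF THE DETECTOR

We need two standard tools.

**Fact 1** *Let $\mu\propto e^{-\Phi}$ be a probability density on $\mathbb R^n$. Assume that $\Phi$ is smooth, with bounded Hessian $\nabla^2\Phi\succeq aI$, where $a>0$.*

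*(a) For smooth $f$, $\mathrm{Var}_\mu f\le a^{-1}\mathbb E_\mu\|\nabla f\|^2$.*

*(b) $\mathbb E_\mu[\nabla\Phi\nabla\Phi^T]=\mathbb E_\mu\nabla^2\Phi$, and $\mathrm{Cov}(\mu)\succeq(\mathbb E_\mu\nabla^2\Phi)^{-1}$.*

*(c) The Langevin diffusion $dw=-\nabla\Phi(w)\,ds+\sqrt2\,dW_s$ is pathwise unique and is reversible with respect to $\mu$. Started from $\mu$, it avoids a closed set $B$ throughout $[0,T]$ with probability at most $e^{-a\mu(B)T}$.*

Part (a) follows from [2]. Part (b) is integration by parts and the Cramér–Rao inequality. The bound in (c) follows by applying (a) to the killed semigroup, since $\mathrm{Var}_\mu f\ge\mu(B)\mathbb E_\mu f^2$ whenever $f$ vanishes on $B$.

**Fact 2** ([16]) *Consider finitely many independent positive semidefinite $n\times n$ random matrices, each of norm at most $\varrho$, whose expectations sum to $I$. Their sum is $\succeq I/2$ with probability at least $1-ne^{-1/(8\varrho)}$.*

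### 3.1. The Smoothed Constellation

Put $\varepsilon=e^{-4\sigma^2}$, and let $\Delta(u)=\max\{\ell-|u|,0\}$ be the depth of $u$ inside the constellation.

**Proposition 1** *There are absolute constants $\sigma_0\ge2$ and $C_0$ such that, for every $q\ge1$, $\sigma\ge\sigma_0$ and $u\in\mathbb R$,*

$$C_0^{-1}e^{-\Delta(u)^2}-\varepsilon\le U''(u)\le1. \tag{5}$$

*If $\Delta(u)\ge2$, then also*

$$|U(u)-\ln2\ell|,\ |U'(u)|,\ |U''(u)|\le C_0\big(e^{-\Delta(u)^2/4}+\varepsilon\big). \tag{6}$$

**Proof** Differentiation gives $U''(u)=1-\mathrm{Var}(x_1\mid r_1=u)\le1$.

Write $\bar p=2\ell p=\Theta-\Psi$. Here $\Theta(u)$ is the sum of $(2/\sigma)\varphi(u-j/\sigma)$ over all odd integers $j$, and $\Psi(u)$ is the part of that sum with $|j|>L$. Poisson summation gives

$$\Theta(u)=1+2\sum_{k\ge1}(-1)^ke^{-\pi^2\sigma^2k^2/2}\cos(\pi\sigma ku). \tag{7}$$

Hence $|\Theta-1|$, $|\Theta'|$ and $|\Theta''|$ are at most $\varepsilon/2$ for large $\sigma$.

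Suppose first that $\Delta=\Delta(u)\ge2$. Comparing sums with integrals shows that $\Psi\le2\int_{3/2}^\infty\varphi<1/4$, and that $\Psi$, $|\Psi'|$ and $|\Psi''|$ are at most $Ce^{-\Delta^2/4}$. Thus $1/2\le\bar p\le2$, and (6) follows. Since $\varphi''$ is positive and decreasing on $[2,\infty)$,

$$\Psi''(u)\ge\int_{\Delta+1/\sigma}^\infty\varphi''\ge2\varphi(\Delta+1).$$

Consequently $U''\ge(\Psi''-\Theta'')/\bar p\ge\varphi(\Delta+1)-\varepsilon$, which gives (5) in this case.

Now let $\Delta(u)<2$, and assume by symmetry that $u\ge0$. It suffices to bound the conditional variance by $1-c$ for all large $\sigma$, uniformly in $L$ and $u$. Let $s^*=\max\mathcal S$.

If $u\le s^*+1$, then $s^*-u\in[-1,2]$. Take any sequence of such parameters with $\sigma\to\infty$. Along a subsequence, the conditional law of $x_1-u$ converges, together with its first two moments. The limit is either a point mass or a standard Gaussian conditioned on an interval that is bounded above. Either limit has variance less than $1$, which yields the uniform bound.

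If $u>s^*+1$, we bound the variance by the second moment of $a=s^*-x_1$, whose weights are proportional to $e^{-a^2/2-(u-s^*)a}$. This moment increases if we replace $u-s^*$ by $1$ and extend the grid of values of $a$ to infinity. As $\sigma\to\infty$, the resulting moment tends to

$$\int_0^\infty a^2e^{-a^2/2-a}\,da\Big/\int_0^\infty e^{-a^2/2-a}\,da<1. \qquad\square$$

**Remark 1** Let $\lambda=e^{-\pi^2\sigma^2/2}$. If $\sigma\to\infty$ with $\sigma^2\le L/5$, the same estimates give $\bar p(u)=1-2\lambda\cos(\pi\sigma u)+o(\lambda)$ for $|u|\le1$. So $p$ is not log–concave. Neither is it at any lower noise level, since Gaussian convolution preserves log–concavity. On singular channels, the criteria of [3, 12] therefore require $\mathrm{snr}=O(\sqrt M)$.

The ripple has a real effect on atypical inputs. For $H=I-\mathbf 1\mathbf 1^T/n$ and $y=0$, all the $r_i$ are equal, and their common value has density proportional to $p^n$. This density has wells separated by barriers of height of order $n\lambda$.

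For the rest of Section 3, let $K_0$ be a sufficiently large absolute constant, and let $K$ satisfy

$$K\ge K_0+L,\qquad \sigma^2\ge15\ln K. \tag{8}$$

Then $\sigma\ge\sigma_0$, $2\ell\le K$ and $\varepsilon\le K^{-60}$. Set

$$t=K^{-5},\qquad \kappa=K^{-26},\qquad D=\sqrt{24\ln K},\qquad Z=\{u:\Delta(u)\le D+3\}.$$

We call $Z$ the *edge region*. For all real $u$ and $u'$,

$$\big(U'(u)-U'(u')\big)(u-u')\ge\big(\kappa\mathbf 1_Z(u)-\varepsilon\big)(u-u')^2. \tag{9}$$

For $u\notin Z$ this is immediate from (5). If $u\in Z$, the set $\{\Delta>D+4\}$ is empty or is an interval of length at most $2\ell$ at distance at least $1$ from $u$. Hence at least a fraction $1/(2\ell+1)$ of the segment from $u$ to $u'$ lies outside it. Now (9) follows from (5), because $e^{-(D+4)^2}/(C_0(K+1))\ge\kappa$.

Note that (9) places no condition on $u'$. This will let us compare a typical posterior sample with an arbitrary point.

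### 3.2. The Edge Coordinates Control Every Direction

For the analysis only, introduce a weak additional observation

$$\omega=w+g,\qquad g\sim N(0,t^{-1}I),$$

where $g$ is independent of all the earlier variables.

**Definition 1** *Let $d_i=\Pr(r_i\in Z\mid y,\omega)$ and $X(y,\omega)=G+A\,\mathrm{diag}(d_i)\,A$. The pair $(y,\omega)$ is* good *if $X(y,\omega)\succeq K^{-33}I$.*

The next proposition is the main step.

**Proposition 2** *Under (8), for every $H$ with $\|H\|\le1$, the pair $(y,\omega)$ is good with probability at least $1-32ne^{-2K}$.*

We run a stationary diffusion from the true $w$. The coordinates that strike an edge make all leverage scores small. Many of the other coordinates exert no force on the path, so their positions remain independent and uniform. Those that narrowly miss an edge thus form an independent random sample, and Fact 2 applies to it. The last step is the usual leverage–score sampling argument; see, e.g., [6].

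**Proof** If $\ell\le D+3$, then $Z=\mathbb R$ and $X=I$. Otherwise put $R=\ell-D-1>2$, so that $Z=\{|u|\ge R-2\}$.

*Step 1: An exactly flat component.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$, with $|\chi'|,|\chi''|\le C$. Put $f=\chi\cdot(U-\ln2\ell)$. By (6), $f$ and its first two derivatives are $O(K^{-6})$.

Give each coordinate a label $b_i\in\{0,1\}$, independently given the earlier variables, with

$$\Pr(b_i=0\mid r_i)=e^{f(r_i)}/2\in[1/4,3/4].$$

The pairs $(r_i,b_i)$ are i.i.d. with density $e^{-U_b(u)}$, where

$$U_0=U-f+\ln2,\qquad U_1=U-\ln(1-e^f/2).$$

The function $U_0$ is constant on $[-R,R]$. By (5) and (6), both labels satisfy

$$-t/2\le U_b''(u)\le t+\mathbf 1\{|u|\ge R\}. \tag{10}$$

Given $(y,\omega,b)$, the density of $w$ is proportional to $e^{-\Phi}$, where

$$\Phi(w)=\tfrac12(\|w\|^2-\|r\|^2)+\sum_iU_{b_i}(r_i)+\tfrac t2\|w-\omega\|^2.$$

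By (10), $(t/2)I\preceq\nabla^2\Phi\preceq2I$.

Run the Langevin diffusion for $\Phi$ from the true $w$ for time $T=4K^{11}$, with an independent Brownian motion $W$. Given $(y,\omega,b)$, this diffusion is stationary. Write it as $w+\theta_s$, and put $r_i(s)=r_i+A_i^T\theta_s$. Then $\theta_0=0$ and

$$d\theta_s=-\Big[\zeta+G\theta_s+t(\theta_s-g)+\sum_iA_iU_{b_i}'(r_i+A_i^T\theta_s)\Big]ds+\sqrt2\,dW_s. \tag{11}$$

The triple $(\zeta,g,W)$ is independent of $(r,b)$. Define

$$S=\{i:\max_{s\le T}|r_i(s)|\ge R\},\qquad Y=\{i:\max_{s\le T}|r_i(s)|\ge R-1\},$$

and call $Q=\{i\notin S:b_i=0\}$ the set of *quiet* coordinates.

*Step 2: Small leverage scores.* Let $B=G+A\Pi_SA+3tI$. We claim that, except with probability $3ne^{-2K}$,

$$A_i^TB^{-1}A_i\le K^2\quad\text{for all }i. \tag{12}$$

Put $e_i=\Pr(|r_i|\ge R\mid y,\omega,b)$. By Fact 1(c), a coordinate with $e_i\ge t$ fails to belong to $S$ with conditional probability at most $e^{-t^2T/2}=e^{-2K}$. If no such failure occurs, (10) gives

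$$\mathbb E[\nabla^2\Phi\mid y,\omega,b]\preceq G+A\,\mathrm{diag}(e_i)\,A+2tI\preceq B.$$

Fact 1(b) and the identity $r=x+z$ then yield

$$A_i^TB^{-1}A_i\le\mathrm{Var}(r_i\mid y,\omega,b)\le2\ell^2+2\,\mathbb E[z_i^2\mid y,\omega,b].$$

We have $\mathbb Ee^{z_i^2/4}=\sqrt2$. By the inequalities of Jensen and Markov, the last conditional expectation exceeds $8K$ with probability at most $\sqrt2e^{-2K}$. Since $2\ell^2+16K\le K^2$, a union bound proves the claim.

*Step 3: The quiet coordinates remain independent.* Let $\mathcal F$ be generated by $\zeta$, $g$, $W$, $b$, $Q$ and $(r_i)_{i\notin Q}$.

Fix the labels and a set $Q_0$ of coordinates with label $0$. Let $\theta^0$ solve (11) with the terms $i\in Q_0$ deleted. This path does not depend on $(r_i)_{i\in Q_0}$. Define the intervals

$$J_i=\{u:|u+A_i^T\theta^0_s|<R\text{ for all }s\le T\}\subset(-R,R).$$

If $r_i\in J_i$ for all $i\in Q_0$, the deleted terms vanish along $\theta^0$, so $\theta=\theta^0$ by pathwise uniqueness. Conversely, if $Q=Q_0$, these terms vanish along $\theta$, and again $\theta=\theta^0$. Therefore $Q=Q_0$ holds exactly when

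* $r_i\in J_i$ for every $i\in Q_0$, and
* $r_i\notin J_i$ for every $i\notin Q_0$ with $b_i=0$.

Neither the intervals nor the second condition involve $(r_i)_{i\in Q_0}$. Moreover, $e^{-U_0}$ is constant on each $J_i$. It follows that $\theta$, $S$ and $B$ are $\mathcal F$–measurable, and that, given $\mathcal F$, the variables $r_i$ with $i\in Q$ are independent and uniform on the intervals $J_i$.

A quiet coordinate belongs to $Y$ if $r_i$ is within distance $1$ of an endpoint of $J_i$. Since $|J_i|\le2R\le K$, the events $\{i\in Y\}$ for $i\in Q$ are conditionally independent, and each has conditional probability at least $1/K$.

*Step 4: Matrix concentration.* Condition on $\mathcal F$, and assume (12), which is an $\mathcal F$–measurable event. Put $\nu=1/(16K^3)$ and

$$\hat B=B+\nu\sum_{i\in Q\cap Y}A_iA_i^T,\qquad \bar B=\mathbb E[\hat B\mid\mathcal F]\succeq B+\frac\nu KA\Pi_QA.$$

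After conjugation by $\bar B^{-1/2}$, each random summand has norm at most $\nu K^2=1/(16K)$. The term $B$ can be split into equal deterministic pieces obeying the same bound. By Fact 2, $\hat B\succeq\bar B/2$ except with probability $ne^{-2K}$.

The sets $S$ and $Q\cap Y$ are disjoint subsets of $Y$, and $S\cup Q$ contains $O=\{i:b_i=0\}$. Hence, except with total probability $4ne^{-2K}$,

$$G+A\Pi_YA+3tI\succeq\frac1{32K^4}\,(G+A\Pi_OA). \tag{13}$$

By Markov's inequality, for all $(y,\omega)$ outside a set of probability $32ne^{-2K}$, the conditional probability that (13) fails is at most $1/8$. Fix such a pair.

The matrix $G+A\Pi_OA$ lies between $0$ and $I$, and its conditional mean is at least $I/4$. The failure event removes at most $I/8$ from this mean. Put $h_i=\Pr(i\in Y\mid y,\omega)$. Averaging (13) gives

$$G+A\,\mathrm{diag}(h_i)\,A\succeq\Big(\frac1{256K^4}-3t\Big)I\succeq2tI. \tag{14}$$

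*Step 5: From visits to edge probabilities.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|u|\ge R-1$ and to $0$ outside $Z$, with $|\psi'|,|\psi''|\le C$. By stationarity, $\Pr(r_i(s)\in Z\mid y,\omega)=d_i$ for every $s$. The drift of $r_i(s)$ is $-A_i^T\nabla\Phi$, whose conditional second moment is at most $2$ by Fact 1(b).

Apply Itô's formula to $\psi(r_i(s))$. Bound the drift by the Cauchy–Schwarz inequality and the martingale by Doob's inequality. This gives

$$h_i\le\mathbb E\Big[\max_{s\le T}\psi(r_i(s))\,\Big|\,y,\omega\Big]\le d_i+CT(\sqrt{d_i}+d_i)+C\sqrt{Td_i}\le C_1T\sqrt{d_i},$$

where $C_1\ge1$ is absolute. Hence $h_i\le t+C_1^2T^2d_i/t$. Substituting in (14), we obtain

$$X(y,\omega)\succeq\frac{t^2}{C_1^2T^2}I\succeq K^{-33}I. \qquad\square$$

### 3.3. From Good Pairs to a Spectral Gap

**Proposition 3** *Assume (8). If $\Pr((y,\omega)\text{ is good}\mid y)\ge31/32$, then*

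$$\mathrm{gap}(y)\ge\frac1{K^{60}\ln2n}.$$

**Proof** We condition on $y$ throughout. Let $\mu_\omega$ be the law of $w$ given $\omega$. Its potential $F(w)+t\|w-\omega\|^2/2$ has Hessian at least $(t/2)I$.

Consider the chain that moves from $w$ to $\omega\sim N(w,t^{-1}I)$ and then draws a new $w$ from $\mu_\omega$. This is the proximal sampler of [11, 5]. Its transition operator $\mathcal P$ is self–adjoint and satisfies $0\preceq\mathcal P\preceq I$. We show that it forgets any initial symbol vector, and then compare it with the detector.

*Step 1: One step of a coupling.* Fix $\omega$ and $\omega'$, and put $a=\omega-\omega'$. Drive the Langevin diffusions for $\mu_\omega$ and $\mu_{\omega'}$ by the same Brownian motion, starting in the infinite past. Both are contractive, so this defines a stationary coupling $(w,w')$ of the two laws. Let $u=w-w'$. Since $\mathbb E\|u\|^2$ is constant in time,

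$$\mathbb E\langle\nabla F(w)-\nabla F(w'),u\rangle+t\,\mathbb E\langle u-a,u\rangle=0. \tag{15}$$

Let $E=\{i:r_i\in Z\}$ be the edge set of $w$, and let $\hat X=G+A\Pi_EA$. Then $0\preceq\hat X\preceq I$ and $\mathbb E\hat X=X(y,\omega)$. By (3) and (9),

$$\langle\nabla F(w)-\nabla F(w'),u\rangle\ge\kappa\,u^T\hat Xu-\varepsilon\|u\|^2.$$

Since $t\ge2\kappa$, we also have

$$2\kappa\,u^T\hat Xu+t\|u-a\|^2\ge\kappa\,a^T\hat Xa.$$

Insert these bounds in (15), using $2\langle u-a,u\rangle=\|u-a\|^2+\|u\|^2-\|a\|^2$. The result is

$$(t-2\varepsilon)\,\mathbb E\|u\|^2\le t\|a\|^2-\kappa\,a^TX(y,\omega)a.$$

Put $\alpha=K^{-54}=\kappa K^{-33}/t$. As $\varepsilon/t\le K^{-55}$, it follows that

$$\mathbb E\|u\|^2\le\exp\big(\alpha/4-\alpha\mathbf 1\{(y,\omega)\text{ is good}\}\big)\,\|a\|^2. \tag{16}$$

This holds for every $\omega'$.

*Step 2: Iterating the coupling.* Fix any $x'\in\mathcal S^n$. Start one copy of the chain at $w_0=Ax+v'$, where $x$ is drawn from the posterior, and another at $w_0'=Ax'+v'$. The first copy is stationary, and $\|w_0-w_0'\|^2\le K^2n$.

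At each step, add the same Gaussian vector to both copies and then use the coupling of Step 1. Let $N_k$ count the good pairs met by the first copy in $k$ steps. By (16),

$$\mathbb E\big[e^{\alpha N_k-\alpha k/4}\|w_k-w_k'\|^2\big]\le K^2n.$$

By stationarity and Markov's inequality, $\Pr(N_k<k/2)\le1/16$. For $k=\lceil4\alpha^{-1}\ln(64K^2n)\rceil$, we get

$$\mathbb E\big[\|w_k-w_k'\|\,\mathbf 1\{N_k\ge k/2\}\big]\le1/8.$$

Now round $w_k$ and $w_k'$ as in Step 2 of the procedure. The rounding law is a product exponential family with parameter $r$ and coordinate variances $1-U''(r_i)\le2$. Hence the relative entropy between the two rounding laws is at most $\|w_k-w_k'\|^2$. By Pinsker's inequality, their total variation distance is at most $\|w_k-w_k'\|$. So, for every $x'$, the rounded output is within $1/16+1/8<1/4$ of the posterior.

*Step 3: Comparison with the detector.* Let $\mathcal Tf=\mathbb E[f(x)\mid w]$. The detector has transition operator $\mathcal T^*\mathcal T$ and Dirichlet form $\mathcal E(f)=\mathbb E\,\mathrm{Var}(f\mid w)$.

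Step 2 shows that any two rows of the reversible kernel $\mathcal T^*\mathcal P^k\mathcal T$ are within $1/2$ in total variation. Its nontrivial eigenvalues are therefore at most $1/2$. For $f$ of mean zero and $\bar f=\mathcal Tf$,

$$\tfrac12\mathrm{Var}f\le\mathcal E(f)+\langle\bar f,(I-\mathcal P^k)\bar f\rangle\le\mathcal E(f)+k\langle\bar f,(I-\mathcal P)\bar f\rangle.$$

By Fact 1(a),

$$\langle\bar f,(I-\mathcal P)\bar f\rangle=\mathbb E\,\mathrm{Var}(\bar f\mid\omega)\le(2/t)\,\mathbb E\|\nabla\bar f\|^2.$$

Finally, $\nabla\bar f=A\,\mathrm{Cov}(x,f\mid w)$ and $\mathrm{Cov}(x\mid w)\preceq2I$, so $\mathbb E\|\nabla\bar f\|^2\le2\mathcal E(f)$. Altogether,

$$\mathrm{Var}f\le(2+8k/t)\,\mathcal E(f)\le K^{60}\ln(2n)\,\mathcal E(f).\qquad\square$$

### 3.4. Performance Guarantees

Combining Propositions 2 and 3 gives our main result.

**Theorem 1** *There is an absolute constant $K_0$ with the following property. Let $q\ge1$, $0<\delta\le1/3$ and $K=K_0+\sqrt M+\ln(n/\delta)$. Let $\bar H\in\mathbb R^{m\times n}$ be any matrix with*

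$$\|\bar H\|^2\le\frac1{15\ln K},$$

*and run the detector with $\sigma^2=15\ln K$. Then, in the model (1),*

$$\Pr\big(\mathrm{gap}(y)\ge K^{-61}\big)\ge1-\delta.$$

*In particular, this holds whenever $\mathrm{snr}\le cM/(\ln M+\ln\ln(n/\delta))$.*

**Proof** By Proposition 2 and Markov's inequality, the hypothesis of Proposition 3 fails with probability at most $1024ne^{-2K}\le\delta$. Also $\ln2n\le K$. The last assertion follows from $\ln K\le C(\ln M+\ln\ln(n/\delta))$. $\square$

**Corollary 1** *Under the assumptions of Theorem 1, there is a set of received vectors of probability at least $1-\delta$ on which the following hold for every $\tau\in(0,1)$.*

*(a) After $O(K^{61}(nM+\ln(1/\tau)))$ iterations, the detector's output is within $\tau$ of the posterior in total variation.*

*(b) With probability $1-\tau$, all symbol APPs can be estimated within $\tau$, in time polynomial in $m$, $n$, $K$ and $1/\tau$.*

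*Consequently, in such time each symbol can be detected with error probability at most $\delta+3\tau$ above the minimum possible.*

**Proof** Part (a) follows from (4). For (b), average $O(\tau^{-2}\ln(nM/\tau))$ independent runs of accuracy $\tau/2$, and apply Hoeffding's inequality. When the estimates are accurate, choosing the symbol with the largest estimated APP loses at most $2\tau$. $\square$

For fixed $M$, the region in Theorem 1 shrinks slowly as $n$ grows, and eventually falls inside the log–concave region. This does not happen on Rayleigh channels. Consider the model of [15],

$$\tilde y=\sqrt{\rho/\tilde n}\,\tilde H\tilde x+\tilde v. \tag{17}$$

Here $\tilde H\in\mathbb C^{\tilde m\times\tilde n}$ and $\tilde v$ have independent standard complex Gaussian entries, $\tilde x$ is uniform $4^q$–QAM, and $\gamma=\tilde m/\tilde n\ge1$. Multiplication by $\sqrt2$ puts (17) in the form (1), with $n=2\tilde n$. The approximation guarantee of [15] requires $\rho=O(1/(q4^q))$.

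**Theorem 2** *In the model (17), suppose that $0<\rho\le c/(\gamma q)$, and put $\sigma^2=1/(36\gamma\rho)$. With probability at least $1-130e^{-\tilde n/(8M)}$ over the channel, symbols and noise,*

$$\sigma\|\bar H\|\le1\qquad\text{and}\qquad\mathrm{gap}(y)\ge\frac c{M^{30}\ln2n}.$$

**Proof** Take $K=K_0+L$. Then (8) holds if $c$ is small. The matrix $H$ is the real form of $\tilde H/\sqrt{18\tilde m}$. The standard Gaussian norm bound, applied to the real and imaginary parts, gives $\|H\|\le1$ except with probability $2e^{-\tilde m/2}$.

Given such an $H$, each coordinate lies in $E=\{i:r_i\in Z\}$ independently. The probability does not depend on $H$, and is at least $1/L$: it suffices that the symbol be extreme and the noise point outward. Delete each complex column whose two real coordinates both lie in $E$. Except with probability $e^{-\tilde n/(8M)}$, at least $\tilde n/(2M)$ columns are deleted. In that case the remaining submatrix $\tilde H_1$ has $k$ columns, where $j:=\tilde m-k\ge\tilde m/(2M)$.

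If $k=0$, then $\hat X=G+A\Pi_EA=I$. Otherwise put $\Gamma=(\tilde H_1^*\tilde H_1)^{-1}$. For a fixed unit vector $u$, the variable $1/(u^*\Gamma u)$ has the gamma distribution with shape $j+1$. Hence $\mathbb E(u^*\Gamma u)^j=1/j!$. For $u$ uniform on the complex sphere, $\mathbb E|u_1|^{2j}=\binom{k+j-1}{j}^{-1}$. Averaging over $u$ gives

$$\mathbb E\|\Gamma\|^j\le\binom{k+j-1}{j}\frac1{j!}\le(e^2\tilde m/j^2)^j.$$

Thus $\|\Gamma\|\le e^3\tilde m/j^2$ except with probability $e^{-j}$. The retained columns of $H$ then have least singular value at least $s=1/(40M)$.

Let $u\in\mathbb R^n$, and write $u=u'+u''$, where $u''$ is the part on the deleted coordinates. Put $a^2=u^T\hat Xu=\|Hu\|^2+\|\Pi_EAu\|^2$, with $a\ge0$. Since $(I-A)^2\preceq G$,

$$\|u''\|\le\|\Pi_EAu\|+\|(I-A)u\|\le2a,\qquad s\|u'\|\le\|Hu\|+\|u''\|\le3a.$$

So $\hat X\succeq(s^2/13)I\succeq2K^{-33}I$.

The pair $(y,\omega)$ is therefore good whenever this last inequality has conditional probability at least $1/2$. By two applications of Markov's inequality, the probability that $\|H\|>1$ or that the hypothesis of Proposition 3 fails is at most

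$$2e^{-\tilde m/2}+64\big(e^{-\tilde n/(8M)}+e^{-\tilde m/(2M)}\big)\le130e^{-\tilde n/(8M)}.$$

Proposition 3 completes the proof. $\square$

The sampling and APP guarantees follow from this gap as in Corollary 1.

## 4. LIMITS OF THE LOW SNR REGION

We now show that the factor $\ln M$ is necessary, assuming that LWE [14] is hard. Reductions from noisy periodic equations to statistical problems are well known; see, e.g., [4].

In dimension $k$, let the modulus be $N\le k^a$ for a fixed $a$, and let the noise level be $\beta\le1$. Draw $\Lambda\in\{0,\dots,N-1\}^{k^2\times k}$ and $s\in\{0,\dots,N-1\}^k$ uniformly, and let $z$ be standard Gaussian. The decision problem is to distinguish

$$(\Lambda,\ \Lambda s/N+\beta z\bmod1)$$

from $(\Lambda,u)$, where $u$ is independent and uniform on $[0,1)^{k^2}$.

The *LWE assumption* states that, for some such efficiently computable parameters, no polynomial–time algorithm has advantage $1/2$ for all large $k$. The *subexponential* assumption states the same for time $\exp(k^\vartheta)$, for some $\vartheta>0$. Real inputs are supplied to polynomial precision.

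**Theorem 3** *Under the LWE assumption, there is a constant $C_2$ such that no algorithm running in time polynomial in $m$, $n$ and $M$ samples the posterior of (1), with expected total variation error at most $1/4$, on all channels with*

$$n=M\qquad\text{and}\qquad\|\bar H\|^2\le C_2/\ln M.$$

*Under the subexponential assumption, there is $\vartheta'\in(0,1)$ such that the same holds for every efficiently computable size $n=n(M)$ with $M\le n\le\exp(M^{\vartheta'})$.*

In this range $\ln\ln n\le\ln M$, so Theorems 1 and 3 agree up to a constant factor in the SNR.

**Proof** Suppose that such a sampler exists. Given an instance of dimension $k$, put

$$q=\lceil(a+4)\log_2k\rceil,\qquad\sigma^2=\frac{\ln k}{2\pi^2},\qquad\lambda=e^{-\pi^2\sigma^2/2}=k^{-1/4}.$$

Add Gaussian noise to the samples, modulo $1$, to raise their noise level to $\sigma/2$. Multiply them by $2$, and call the result $b\in[0,2)^{k^2}$.

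Let $V$ be the column space of $\Lambda$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Draw a uniform symbol vector $x_0$ and independent standard Gaussian vectors $z'$ and $z''$. Give the sampler

$$\bar H=\Pi/\sigma,\qquad y=\Pi(x_0+b)/\sigma+(I-\Pi)z',$$

with zero columns appended to reach size $n$. The norm condition holds for a suitable $C_2$. Let $\hat x$ be the first $k^2$ coordinates of the output, and put

$$\hat z=\Pi(y-\bar H\hat x)+(I-\Pi)z''.$$

Accept if $\|\hat z\|\le2k$ and $\sum_i\cos(\pi\sigma\hat z_i)\ge k^2\lambda/2$.

In the LWE case, $b=2\Lambda s/N+\sigma z-2j$ for an integer vector $j$, and $\max_i|j_i|\le2kN$ with probability $1-o(1)$. Hence

$$y=\bar H(x_0-2j)+\Pi z+(I-\Pi)z'.$$

Given $(\Lambda,s,z)$ with $j$ so bounded, the vector $x_0-2j$ is within total variation $2k^3N/L=o(1)$ of a uniform symbol vector. So $(\bar H,y)$ is within $o(1)$ of the model (1). In that model, an exact posterior sample makes $\hat z$ standard Gaussian, and a standard Gaussian passes the test with probability $1-o(1)$. We therefore accept with probability at least $3/4-o(1)$.

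In the uniform case, $b$ is uniform and independent of $V$. By construction, $\sigma\hat z=x_0-\hat x+b+\theta$ for some $\theta\in V$. The entries of $x_0-\hat x$ are even integers of size at most $2L$. Acceptance thus gives a vector $\theta\in V$ with

$$\|\theta\|\le k^{O(1)},\qquad\sum_i\cos\big(\pi(b_i+\theta_i)\big)\ge k^2\lambda/2.$$

The sum is $\pi k$–Lipschitz in $\theta$, and the relevant ball in $V$ has a $1$–net of size $e^{O(k\ln k)}$. At each net point, Hoeffding's inequality bounds the probability of reaching $k^2\lambda/4$ by $e^{-k^{3/2}/32}$. So we accept with probability $o(1)$.

The distinguisher has advantage $3/4-o(1)$ and runs in time polynomial in $n$. This is polynomial in $k$ when $n=M$. It is at most $\exp(k^\vartheta)$ when $n\le\exp(M^{\vartheta'})$ and $\vartheta'$ is small enough. $\square$

## 5. CONCLUSION

For uniform QAM with Gaussian noise, the posterior can be sampled efficiently on every MIMO channel, with probability $1-\delta$, when the SNR of the strongest mode is at most $cM/(\ln M+\ln\ln(n/\delta))$. Under LWE, the dependence on $M$ is optimal. Two questions remain open: whether the $\ln\ln n$ term can be removed for arbitrary channels, and what the sharp constant is.
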